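# WHAT THE REGRESSION LOSS GUARANTEES IN FINITE-CANDIDATE Q-GUIDANCE: SHARP WORST-CASE EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

IQ-Diff steers a frozen sampler for $H$ steps by choosing among $N$ independent candidates, scored by a sum of $K$ learned Q-functions. Its guarantee requires these critics to be accurate on every candidate, although they are trained only on selected ones. We determine what the training objective itself guarantees. We assume rewards in $[0,1]$, a constant guidance strength, and arbitrary critics whose on-policy excess squared loss is at most $\varepsilon^2$ in every round.

For fixed $H$, $N$ and guidance strength, the worst-case gap to the best $N$-candidate selector has order $1/K+\min\{1,K^{1-2/N}\varepsilon^{2/N}\}$. This holds up to a polylogarithmic factor, which is absent when $H=1$ and $N\ge3$. For $N\ge3$, critics with arbitrarily small loss can leave the sampler worse than its unguided version.

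Clipping each critic to $[0,1]$ stops the growth in $K$. The worst-case gap as $K\to\infty$ then has order $\varepsilon^{2/N}\log^\beta(1/\varepsilon)$, and we find $\beta$ exactly. For fixed $N$ and long horizons, this limiting gap passes from one to zero at $\varepsilon^2=e^{-(\kappa_N+o(1))H}$, where $\kappa_N=(N-1)\sum_{j<N}1/j$. The upper bounds need no coverage assumption.

## 1 INTRODUCTION

A pretrained diffusion model can be steered toward a black-box reward without changing its weights. At each denoising step, one draws several candidates and lets a learned value function choose among them (Li et al., 2025). IQ-Diff (Anonymous, 2026) iterates this procedure. It fits a new critic to rollouts of the guided sampler and adds that critic to the scores used in the next round.

The analysis of IQ-Diff assumes that relative Q-errors are small at every state and on every candidate tuple. Least squares controls a weaker quantity, the average error on the actions that the current sampler selects. The authors note this difference and leave open the transfer from one to the other.

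The two quantities can be far apart. A candidate with a low score is selected mainly when all its competitors also score poorly. It therefore almost disappears from the training data, while the critic must still score it whenever it is proposed. We ask how much reward can be lost in this way.

### 1.1 Background and Contributions

Existing analyses usually address distribution shift through an assumption. Policy-gradient bounds use uniform errors, transfer errors or distribution-mismatch coefficients (Agarwal et al., 2021; Xiao, 2022). For one-step best-of-$N$, Huang et al. (2025) measure the error under the base model and obtain an error term $\sqrt N\varepsilon$. We know of no earlier sharp bound for iterated candidate selection on general instances when error is measured on the sampler's own rollouts.

Throughout, rewards lie in $[0,1]$, candidates are independent, the guidance strength is constant, and each critic has on-policy excess loss at most $\varepsilon^2$. Our contributions are:

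- **A final-iterate guarantee from the regression loss.** We prove an optimal change-of-measure inequality between any two $N$-candidate selectors. It yields a bound for IQ-Diff without uniform accuracy or coverage (Theorem 1).
- **The cost of further iterations.** For fixed $H$, $N$ and guidance strength, the error term is $K^{1-2/N}\varepsilon^{2/N}$ up to logarithms, until it reaches a constant. Even the best choice of $K$ leaves a worst-case gap of order at least $\varepsilon^{1/(N-1)}$ (Theorem 2).
- **The long-run error with clipped critics.** For every guidance strength, we determine the worst-case gap as $K\to\infty$, up to constants depending on $H$ and $N$. We also find its exact exponential threshold in $H$ (Theorem 3 and Corollary 2).

The lower bounds use worst-case critics. Appendix A discusses related work and the origin of the tools we use.

## 2 PRELIMINARIES

### 2.1 Finite-Candidate Selection

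We use the decision process of Anonymous (2026). Steps are indexed by $h=H,\dots,1$. At state $s_h$, a proposal $\pi_0(\cdot\mid s_h)$ produces a tuple $\mathcal C_h$ of $N\ge2$ candidate actions. A *selector* $p$ sees $z_h=(s_h,\mathcal C_h)$ and picks one candidate $a_h$, possibly at random. This action determines the next state, and the last action earns a reward $R$.

An *instance* consists of an initial law, a proposal and a reward. We write $J(p)=\mathbb E_pR$. By backward induction, some selector $p^\star$ attains $J_N^\star=\max_pJ(p)$.

### 2.2 Accumulated Critics and Their Loss

Given critics $f_0,f_1,\dots$ and a guidance strength $\rho>0$, round $k$ of IQ-Diff uses the selector

$$p_k(j\mid z_h)\propto e^{F_k(s_h,a_h^{(j)})},\qquad F_k=\rho\sum_{i<k}f_i. \tag{1}$$

Thus $p_0$ is the unguided sampler. Let $Q_k(s,a)=\mathbb E_{p_k}[R\mid s,a]$ and $e_k=f_k-Q_k$. The critic $f_k$ is fitted by regressing terminal rewards on state-action pairs from $p_k$. The excess population loss of this regression is

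$$\mathcal E_k=\frac1H\sum_{h=1}^H\mathbb E_{p_k}\big[e_k(s_h,a_h)^2\big]. \tag{2}$$

We call critics *clipped* if they take values in $[0,1]$. The accumulated scores $F_k$ are never clipped.

## 3 METHODOLOGY

### 3.1 Comparing Two Selectors

Suppose a set $D$ of actions has proposal mass $\theta$. A selector must choose from $D$ if all candidates lie there, and cannot do so if none does. Hence

$$\theta^N\le\Pr(a_h\in D\mid s_h)\le1-(1-\theta)^N. \tag{3}$$

For a uniform proposal on $(0,1)$ and $D=(1-\theta,1)$, the two extremes come from selecting the minimum and the maximum. Their densities are

$$\mu(u)=N(1-u)^{N-1},\qquad \nu(u)=Nu^{N-1}.$$

Write $\mu^H,\nu^H$ for the product laws and their densities, and define

$$\Lambda_H(\varepsilon)=\sup\big\{\mathbb E_{\nu^H}g:\ g:(0,1)^H\to[0,1],\ \mathbb E_{\mu^H}g^2\le\varepsilon^2\big\}. \tag{4}$$

This measures how large a function can be under best-of-$N$ selection while remaining small under worst-of-$N$ selection. It is nondecreasing. Dividing $g$ by $a$ shows that $\Lambda_H(a\varepsilon)\le a\Lambda_H(\varepsilon)$ for $a\ge1$. For $\varepsilon\in(0,1)$, Appendix B.1 gives an explicit maximizer $g_\varepsilon$.

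### 3.2 Promoting the Lowest-Ranked Action

Our first construction exploits the left side of (3): a large error on the lowest-ranked action costs very little loss.

Take $H=1$, $K\ge2$, $m=\lfloor K/2\rfloor$ and $0<\alpha\le1/(2m)$. Each action $i\in\{1,\dots,m\}$ has proposal mass $\alpha$ and reward $(i-1)/(4m)$. Action $0$ has the remaining mass and reward $1$. Put $k_i=K-m+i-1$ and

$$f_{k_i}=R+2K\,\mathbf 1_{\{i\}}\quad(1\le i\le m),\qquad f_k=R\ \text{ in all other rounds}. \tag{5}$$

Round $k_i$ moves action $i$ from last place to above action $0$. Action $i+1$ is then in last place and can be moved just as cheaply.

### 3.3 Eroding the Sampler in Small Pieces

Our second construction uses clipped critics and exploits the right side of (3). A set of small proposal mass is rarely selected, however high its score. The sampler can therefore be altered one small piece at a time.

At step $h$, let the proposal append a uniform number $u_h\in(0,1)$ to the history. For $\varepsilon\in(0,1]$, put

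$$g=g_{\varepsilon/4},\qquad \gamma=\varepsilon/2,\qquad R=\gamma+(1-\gamma)\,g(u_H,\dots,u_1).$$

Let $n=\lceil8N/\varepsilon^2\rceil$, and let $W_i$ be the set of histories with $u_H>1-i/n$. Times $0=t_0<t_1<\dots<t_n$ are chosen in Appendix B.5. Phase $i$ consists of rounds $t_{i-1}\le k<t_i$, except that phase $n$ never ends. In phase $i$, set

$$f_k(s_h,a_h)=\begin{cases}\gamma(1-u_h)&\text{if the history }a_h\text{ lies in }W_i,\\ Q_k(s_h,a_h)&\text{otherwise.}\end{cases} \tag{6}$$

Each altered piece eventually follows worst-of-$N$ selection, under which $g$ contributes little to the loss.

## 4 THEORETICAL RESULTS

All proofs are in Appendix B.

**Assumption 1 (Bounded reward).** *The reward lies in $[0,1]$. All spaces are standard Borel, and all kernels and functions are measurable.*

**Assumption 2 (Independent candidates and constant guidance).** *Given the state, the $N\ge2$ candidates are fresh independent draws from a fixed proposal. Selection follows (1), with finite-valued critics.*

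**Assumption 3 (On-policy regression accuracy).** *For some $\varepsilon\in(0,1]$, every round satisfies $\mathcal E_k\le\varepsilon^2$.*

Up to reward scaling, the first two assumptions are those of Anonymous (2026). The third replaces their uniform error condition. Define

$$\beta=\begin{cases}(H-1)(N-1)/N,&N\ge3,\\ H/2,&N=2,\end{cases}\qquad\quad \kappa_N=(N-1)\sum_{j=1}^{N-1}\frac1j .$$

**Proposition 1 (Optimal change of measure).** *The function $\Lambda_H$ has the following properties.*

*(a) Let $p,p'$ be selectors for the same instance with $N$ independent candidates. Let $g\in[0,1]$ be a function of the states and selected actions. If $\mathbb E_pg^2\le\varepsilon^2$, then $\mathbb E_{p'}g\le\Lambda_H(\varepsilon)$. Equality is attained on some instance.*

*(b) For $\varepsilon\in(0,1]$, $\Lambda_H(\varepsilon)\asymp\varepsilon^{2/N}\log^\beta(2/\varepsilon)$, with constants depending only on $H$ and $N$.*

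*(c) Fix $N$ and let $H\to\infty$. Then $\Lambda_H(e^{-cH/2})$ tends to $1$ if $0<c<\kappa_N$, and tends to $0$ exponentially fast if $c>\kappa_N$.*

**Theorem 1 (Guarantee from the regression loss).** *Under Assumptions 1–3, for every $K\ge1$,*

$$J_N^\star-J(p_K)\le\frac{H\log N}{\rho K}+\frac HK+H^{3/2}(H+3)\,B\,\Lambda_H(\varepsilon/B) \tag{7}$$

*holds with $B=K$. If the critics are clipped, it holds with $B=1$.*

**Unclipped critics.** Let $G(K,\varepsilon)$ be the supremum of $J_N^\star-J(p_K)$ over all instances and critics satisfying Assumptions 1–3, for given $H,N,\rho$.

**Theorem 2 (Worst-case gap without clipping).** *Fix $H\ge1$, $N\ge2$ and $\rho>0$. There are $c,C>0$, depending only on these parameters, such that for all $K\ge1$ and $\varepsilon\in(0,1]$,*

$$c\Big(\frac1K+\min\{1,K^{1-2/N}\varepsilon^{2/N}\}\Big)\le G(K,\varepsilon)\le C\Big(\frac1K+\min\Big\{1,K^{1-2/N}\varepsilon^{2/N}\log^\beta\frac{2K}{\varepsilon}\Big\}\Big).$$

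For $H=1$ and $N\ge3$ we have $\beta=0$, so the two sides match. In general, the terms balance at $K\approx\varepsilon^{-1/(N-1)}$. Thus $\inf_KG(K,\varepsilon)$ has order $\varepsilon^{1/(N-1)}$, up to logarithms.

**Corollary 1 (Guidance can end below the unguided sampler).** *Let $H=1$, $N\ge3$ and $\rho>0$. There is $C=C(N,\rho)$ such that, for every $K\ge C$, some instance and unclipped critics give $J(p_K)\le J(p_0)-1/10$, although:*

*(a) $\mathcal E_k\le CK^{2-N}$ in every round;*

*(b) with $M$ rollouts per round, all $K$ critics have zero empirical loss with probability at least $1-CMK^{1-N}$.*

*The critics belong to a class of at most $K$ functions that contains the true Q-function.*

The failure can therefore occur with exact empirical risk minimization over a small realizable class, if ties are broken unfavorably.

**Clipped critics.** Clipping removes the growth in $K$ from (7). The error that remains is unavoidable at every guidance strength.

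**Theorem 3 (Long-run lower bound with clipping).** *For all $H\ge1$, $N\ge2$, $\rho>0$ and $\varepsilon\in(0,1]$, there are an instance and an infinite sequence of clipped critics satisfying Assumptions 1–3 such that, for all sufficiently large $K$,*

$$J_N^\star-J(p_K)\ge\Lambda_H(\varepsilon/4)-\varepsilon .$$

Define $G^{\rm clip}$ as $G$ restricted to clipped critics, and let $G_\infty(\varepsilon)=\limsup_{K\to\infty}G^{\rm clip}(K,\varepsilon)$.

**Corollary 2 (Exact order and horizon threshold).** *Let $N\ge2$ and $\rho>0$.*

*(a) For fixed $H$ and $\varepsilon\to0$, $G_\infty(\varepsilon)\asymp\varepsilon^{2/N}\log^\beta(1/\varepsilon)$, with constants depending only on $H$ and $N$.*

*(b) For fixed $N$, $\varepsilon^2=e^{-cH}$ and $H\to\infty$, $G_\infty(\varepsilon)$ tends to $1$ if $0<c<\kappa_N$ and to $0$ if $c>\kappa_N$.*

At the candidate count used for IQ-Diff, $N=16$, the power of $\varepsilon$ is $1/8$ and $\kappa_{16}\approx49.8$.

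**Strong guidance.** The construction for Theorem 3 takes exponentially many rounds. Under strong guidance, the power $2/N$ appears after a single update.

**Proposition 2 (Immediate stalling).** *Let $H=2$, $N\ge2$, $\varepsilon\in(0,1]$ and $\rho\ge6\log(N/\varepsilon^2)$. On some instance, the unchanging clipped critic $f_k=Q_0$ satisfies Assumption 3, and $J_N^\star-J(p_K)\ge\varepsilon^{2/N}/18-\varepsilon^2$ for every $K\ge1$.*

## 5 CONCLUSION

Independent candidates force enough exploration for the on-policy regression loss to control the final reward of IQ-Diff. In the worst case, they force only enough to give the exponent $2/N$. Without clipping, and with at least three candidates, the worst-case error also grows polynomially in the number of rounds. Clipping removes this growth and leaves a long-run gap governed by the comparison between best-of-$N$ and worst-of-$N$ selection. Two questions remain open: the exact logarithmic factor in Theorem 2 when $\beta>0$, and the clipped worst case at moderate $K$ and $\rho$.

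## APPENDIX OVERVIEW

Appendix A relates the results to earlier work. Appendix B contains the proofs and states their scope.

## A EXTENDED RELATED WORK

**Accumulated value guidance.** Summing past Q-estimates is the update of Politex (Abbasi-Yadkori et al., 2019). Optimization over sampled action sets was studied by Boutilier et al. (2018) and Ghasemipour et al. (2021). Zhang et al. (2025) accumulate value functions for frozen language models. They state a best-iterate bound with a square-root statistical rate, assuming bounded critics, decreasing step sizes and coverage by the base model. Our setting is the final iterate of the finite-candidate rule at constant step size. There the base sampler covers every selector with density ratio at most $N^H$, yet no bound with an error term linear in $\varepsilon$ holds uniformly in $K$.

**Imperfect reward and value models.** Huang et al. (2025) and Sriraman & Block (2026) analyze one-step selection with a fixed reward model whose error is measured under the base policy. Rohatgi et al. (2025) and Zhu & Lu (2026) study how the errors of a given value model affect guided sampling over long horizons. In our problem, each critic also changes the distribution on which its successors are tested.

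**Tools.** Inequality (3) is the necessary half of Border's (1991) condition for symmetric auctions. The induction in Appendix B.1 adapts composition arguments from differential privacy (Kairouz et al., 2015; Dong et al., 2022). Step 3 of Appendix B.3 follows the telescoping argument of Agarwal et al. (2021), as applied to tuples by Anonymous (2026). Step 4 uses the known fact that exponential weights has nonnegative regret (see Gofer & Mansour, 2016).

## B PROOFS AND THEORETICAL DETAILS

### B.1 Proof of Proposition 1(a)

For $x,y\ge0$, define

$$\Gamma_h(x,y)=\int\big(x\nu^h(u)-y\mu^h(u)\big)_+\,du,\qquad \Gamma_0(x,y)=(x-y)_+ .$$

**Step 1: one decision.** Fix a state. By (3), the actions selected by $p$ and $p'$ have densities $w$ and $w'$ relative to the proposal. Let $\theta$ be the proposal mass of $\{xw'>yw\}$. Applying (3) to this set gives

$$\int(xw'-yw)_+\,d\pi_0\le x\big(1-(1-\theta)^N\big)-y\theta^N=\int_{1-\theta}^1(x\nu-y\mu)\,du\le\Gamma_1(x,y). \tag{8}$$

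**Step 2: composition.** We claim that, from any state with $h$ decisions left, every event $\mathcal A$ of the remaining trajectory satisfies

$$x\Pr\nolimits_{p'}(\mathcal A)-y\Pr\nolimits_p(\mathcal A)\le\Gamma_h(x,y). \tag{9}$$

This is immediate for $h=0$. For $h\ge1$, condition on the first selected action $a$. The induction hypothesis, Fubini's theorem and (8) bound the left side by

$$\int\Gamma_{h-1}\big(xw'(a),yw(a)\big)\,d\pi_0(a)\le\int\Gamma_1\big(x\nu^{h-1}(u),y\mu^{h-1}(u)\big)\,du=\Gamma_h(x,y).$$

Averaging over the common initial law preserves (9).

**Step 3: the extremal function.** The case $\varepsilon\ge1$ is trivial, so let $\varepsilon\in(0,1)$. The likelihood ratio is

$$\ell=\frac{\nu^H}{\mu^H}=e^{(N-1)S},\qquad S=\sum_{h=1}^H\log\frac{u_h}{1-u_h}.$$

By continuity, there is $\lambda>0$ such that $g_\varepsilon=\min\{1,\ell/\lambda\}$ has $\mathbb E_{\mu^H}g_\varepsilon^2=\varepsilon^2$. By (9),

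$$\begin{aligned}\mathbb E_{p'}g-\tfrac\lambda2\mathbb E_pg^2&=\int_0^1\big[\Pr\nolimits_{p'}(g>t)-\lambda t\Pr\nolimits_p(g>t)\big]dt\\&\le\mathbb E_{\mu^H}\int_0^1(\ell-\lambda t)_+\,dt=\mathbb E_{\nu^H}g_\varepsilon-\tfrac\lambda2\varepsilon^2 .\end{aligned}$$

Hence $\mathbb E_pg^2\le\varepsilon^2$ implies $\mathbb E_{p'}g\le\mathbb E_{\nu^H}g_\varepsilon\le\Lambda_H(\varepsilon)$.

Finally, apply this to the proposal that appends uniform numbers, with $p$ selecting minima and $p'$ selecting maxima. It follows that $\Lambda_H(\varepsilon)=\mathbb E_{\nu^H}g_\varepsilon$ and that equality is attained. □

### B.2 Proof of Proposition 1(b) and (c)

**Small errors.** Write $\lambda=e^{(N-1)x}$, and let $T$ be an independent standard exponential variable. Conditioning on $S$ gives

$$\varepsilon^2=\Pr\nolimits_{\mu^H}\Big(S+\frac{T}{2(N-1)}>x\Big),\qquad \Lambda_H(\varepsilon)=\Pr\nolimits_{\nu^H}\Big(S+\frac T{N-1}>x\Big). \tag{10}$$

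Each summand of $S$ has density $Ne^y(1+e^y)^{-N-1}$ under $\mu$ and $Ne^{-y}(1+e^{-y})^{-N-1}$ under $\nu$. On $y\ge0$, these have orders $e^{-Ny}$ and $e^{-y}$.

Suppose $r$ independent variables have densities of order $e^{-ay}$ on $y\ge0$. Then their sum exceeds $x\ge0$ with probability of order $(1+x)^{r-1}e^{-ax}$. For the lower bound, restrict to nonnegative values and compare with a gamma law. For the upper bound, dominate each variable stochastically by a constant plus an exponential of rate $a$.

Adding an independent exponential $T'$ of rate greater than $a$ does not change this order. Indeed, $T'\ge0$, the conditional tail is at most $C(1+x)^{r-1}e^{-a(x-T')}$, and $\mathbb Ee^{aT'}<\infty$.

For $N\ge3$, both extra terms in (10) have greater rates than the summands of $S$. For $N=2$, they have the same rates and count as one more summand. Put $d=H-1$ in the first case and $d=H$ in the second. Then, for $x\ge0$,

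$$\varepsilon^2\asymp(1+x)^de^{-Nx},\qquad\Lambda_H(\varepsilon)\asymp(1+x)^de^{-x}.$$

Thus $1+x\asymp\log(2/\varepsilon)$, and eliminating $e^{-x}$ gives (b) with $\beta=d(N-1)/N$. When $x<0$, $\varepsilon$ is bounded away from zero and both sides of (b) have order one.

**Long horizons.** Under $\nu$, we have $\mathbb E\log u=-1/N$ and $\mathbb E\log(1-u)=-\sum_{j\le N}1/j$. Under $\nu^H$, therefore, $\log\ell$ is a sum of $H$ i.i.d. variables with mean $\kappa_N$ and finite exponential moments near zero. Let $\mathcal A_b=\{\log\ell>bH\}$. Markov's inequality gives $\mu^H(\mathcal A_b)\le e^{-bH}$.

If $c<\kappa_N$, the function $\mathbf 1_{\mathcal A_c}$ is feasible in (4), and $\nu^H(\mathcal A_c)\to1$ by the law of large numbers.

If $c>\kappa_N$, choose $b\in(\kappa_N,c)$. Since $\mathbb E_{\mu^H}[\ell^2\mathbf 1\{\ell\le e^{bH}\}]\le e^{bH}$, Cauchy–Schwarz gives

$$\mathbb E_{\nu^H}g\le\nu^H(\mathcal A_b)+e^{(b-c)H/2}$$

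for every feasible $g$. The first term decays exponentially by Chernoff's bound. □

### B.3 Proof of Theorem 1

At a fixed $z=(s,\mathcal C)$, regard $f_k$, $F_k$, $Q_k$ and $p_k$ as vectors indexed by the candidates. Define

$$V_k=\langle Q_k,p_k\rangle,\qquad \delta_k=\langle Q_k,p_{k+1}-p_k\rangle,\qquad \eta_k=\|f_k-Q_k\|_\infty,\qquad \bar\eta=\min\Big\{1,\frac1K\sum_{k<K}\eta_k\Big\}.$$

We use the performance difference identity (Kakade & Langford, 2002). For every selector $p$,

$$\mathbb E_p[R\mid z_h]-V_k(z_h)=\sum_{h'\le h}\mathbb E_p\big[\langle Q_k,p-p_k\rangle(z_{h'})\mid z_h\big]. \tag{11}$$

It follows by telescoping, because $Q_k(s_h,a_h)$ equals $\mathbb E[V_k(z_{h-1})\mid s_h,a_h]$ for $h>1$ and equals $R$ for $h=1$.

**Step 1: errors on all candidates.** Fix $k$, $h$ and a selector $p$. Let $p'$ agree with $p$, except that at step $h$ it selects a candidate maximizing $|e_k|$. The function $g=\min\{1,|e_k(s_h,a_h)|/B\}$ has $\mathbb E_{p_k}g^2\le H\varepsilon^2/B^2$. Proposition 1(a) and the scaling of $\Lambda_H$ give

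$$\mathbb E_p\min\{B,\eta_k(z_h)\}=B\,\mathbb E_{p'}g\le\xi:=\sqrt H\,B\,\Lambda_H(\varepsilon/B). \tag{12}$$

Moreover, $\bar\eta\le K^{-1}\sum_{k<K}\min\{B,\eta_k\}$. For $B=K$, either no term is truncated or the right side is at least $1$. For clipped critics and $B=1$, no term is truncated. Consequently, under every selector,

$$\mathbb E_p\,\bar\eta(z_h)\le\xi,\qquad \mathbb E_p\min\{1,\eta_k(z_h)\}\le\xi. \tag{13}$$

**Step 2: inequalities at one tuple.** The convex function $\Phi(F)=\log(N^{-1}\sum_je^{F_j})$ has gradient $p_k$ at $F_k$, and $\Phi(0)=0$. Hence

$$\rho\langle f_k,p_k\rangle\le\Phi(F_{k+1})-\Phi(F_k)\le\rho\langle f_k,p_{k+1}\rangle,$$

$$\langle F_K,p^\star\rangle-\log N\le\Phi(F_K)\le\langle F_K,p_K\rangle.$$

Summing the first display over $k$ and using the second yields

$$\sum_{k<K}\langle f_k,p^\star-p_{k+1}\rangle\le\frac{\log N}\rho,\qquad\sum_{k<K}\langle f_k,p_k-p_K\rangle\le0.$$

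The first display also gives $\langle f_k,p_{k+1}-p_k\rangle\ge0$.

Replacing $f_k$ by $Q_k$ changes each of these inner products by at most $2\eta_k$. After the replacement, each lies in $[-1,1]$. Therefore

$$\frac1K\sum_{k<K}\langle Q_k,p^\star-p_{k+1}\rangle\le\frac{\log N}{\rho K}+2\bar\eta, \tag{14}$$

$$\frac1K\sum_{k<K}\langle Q_k,p_k-p_K\rangle\le2\bar\eta,\qquad\quad \delta_k\ge-2\min\{1,\eta_k\}. \tag{15}$$

**Step 3: the average iterate.** By (11) with $p=p_{k+1}$, and by (15),

$$\delta_k(z_h)\le V_{k+1}(z_h)-V_k(z_h)+2\sum_{h'<h}\mathbb E_{p_{k+1}}\big[\min\{1,\eta_k(z_{h'})\}\mid z_h\big].$$

Following $p^\star$ until $z_h$ is reached and $p_{k+1}$ from then on defines a selector. Thus (13) gives

$$\mathbb E_{p^\star}\delta_k(z_h)\le\mathbb E_{p^\star}\big[V_{k+1}(z_h)-V_k(z_h)\big]+2(h-1)\xi. \tag{16}$$

Let $\bar J=K^{-1}\sum_{k<K}J(p_k)$. Apply (11) to $p^\star$ and write

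$$\langle Q_k,p^\star-p_k\rangle=\langle Q_k,p^\star-p_{k+1}\rangle+\delta_k.$$

Bound the first term by (14) and (13), and the second by (16). For each $h$, the value differences telescope in $k$ to at most $1$. This gives

$$J_N^\star-\bar J\le\frac{H\log N}{\rho K}+2H\xi+\frac HK+H(H-1)\xi.$$

**Step 4: the final iterate.** Apply (11) with $p=p_K$ and average over $k$. By (15) and (13), $\bar J-J(p_K)\le2H\xi$. Adding this to Step 3 proves (7). □

### B.4 Proofs of Theorem 2 and Corollary 1

The upper bound follows from Theorem 1, Proposition 1(b) and $G\le1$.

For the lower bound it suffices to take $H=1$. Longer horizons are obtained by prepending single-action steps with exact critics, which does not increase (2). Use the construction of Section 3.2, put $L=2+4(N-1)/\rho$, and suppose that

$$e^{-\rho K/(4(N-1))}\le\alpha. \tag{17}$$

**Step 1: the corrupted action is rarely selected.** In round $k_i$, let $\Delta(a)=F_{k_i}(a)-F_{k_i}(i)$. Since $m\le K/2\le k_i<K$:

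- $\Delta(i+l)\ge\rho l/4$ for $0\le l\le m-i$;
- $\Delta(0)\ge\rho K/4$;
- $\Delta(a)\ge\rho K$ for the previously promoted actions $1\le a<i$.

Using $\sum_{l\ge0}e^{-lx}\le1+1/x$ and (17), we obtain

$$\mathbb E_{a\sim\pi_0}e^{-\Delta(a)/(N-1)}\le\alpha\Big(1+\frac{4(N-1)}\rho\Big)+\alpha=L\alpha.$$

If the first candidate is $i$, its selection probability is at most

$$e^{-\max_{j\ge2}\Delta(a^{(j)})}\le\prod_{j\ge2}e^{-\Delta(a^{(j)})/(N-1)}.$$

Symmetry, independence and $4N\le3^N$ now give

$$\Pr\nolimits_{p_{k_i}}(a=i)\le N(L\alpha)^N,\qquad \mathcal E_{k_i}=4K^2\Pr\nolimits_{p_{k_i}}(a=i)\le K^2(3L\alpha)^N. \tag{18}$$

All other rounds have zero loss.

**Step 2: the returned sampler is poor.** Every $i\ge1$ has $F_K(i)-F_K(0)\ge\rho K$. If the tuple contains a nonzero action, then by (17) action $0$ is selected with probability at most

$$(N-1)e^{-\rho K}\le(N-1)16^{-(N-1)}\le1/16.$$

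A tuple contains both zero and nonzero actions with probability at least $2m\alpha(1-m\alpha)\ge m\alpha$. Choosing a nonzero action then loses at least $3/4$. Hence

$$J_N^\star-J(p_K)\ge m\alpha/2. \tag{19}$$

**Step 3: choice of mass.** Take

$$\alpha=\min\Big\{\frac1{2m},\ \frac{(\varepsilon/K)^{2/N}}{3L}\Big\}\ge\frac{\varepsilon}{3LK}.$$

There is $C_0=C_0(N,\rho)\ge3$ such that (17) holds whenever $K\ge C_0\log(2/\varepsilon)$. In that range, (18) gives Assumption 3. Since $m\ge K/3$, (19) gives

$$G(K,\varepsilon)\ge\tfrac12\min\big\{\tfrac12,\ K^{1-2/N}\varepsilon^{2/N}/(9L)\big\}.$$

**Step 4: the term $1/K$.** Take two equally likely actions with rewards $0$ and $r=\min\{1,1/(\rho K)\}$, and use exact critics. A tuple contains both actions with probability at least $1/2$. The worse one is then selected with probability at least $1/(eN)$. Thus $G(K,\varepsilon)\ge r/(2eN)$ for all $K\ge1$.

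This also covers $K<C_0\log(2/\varepsilon)$. In that range $K^2\varepsilon^{2/N}$ is bounded by a constant, so $K^{1-2/N}\varepsilon^{2/N}=O(1/K)$. Theorem 2 follows. □

**Proof of Corollary 1.** Take $\alpha=1/(2m)$, so that $1/K\le\alpha\le3/(2K)$. Condition (17) holds for all large $K$. We have $J(p_0)\ge1/2$, whereas Step 2 and $N\ge3$ give

$$J(p_K)\le\frac14+\frac34\Big(2^{-N}+\frac1{16}\Big)\le\frac{25}{64}<\frac25.$$

Part (a) follows from (18). A critic has nonzero empirical loss only if some rollout in a round $k_i$ selects action $i$. A union bound gives probability at most $mMN(L\alpha)^N\le CMK^{1-N}$, which proves (b). Finally, (5) uses $m+1\le K$ functions, one of which is the true Q-function $R$. □

### B.5 Proofs of Theorem 3 and Corollary 2

Use the construction of Section 3.3. Its critics lie in $[0,1]$, and $Q_k\ge\gamma$ everywhere.

**Step 1: each altered piece approaches worst-of-$N$ selection.** Given $t_{i-1}$, we choose $t_i$ so that, whatever the later phase lengths are,

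$$\mathbb E_{p_k}\big[g^2\mathbf 1_{W_i}\big]\le\varepsilon^2/8\qquad\text{for all }k\ge t_i. \tag{20}$$

Consider two candidates at the same step, with appended numbers $v<v'$, and suppose the latter lies in $W_i$. From round $t_{i-1}$ onward, (6) scores the latter at $\gamma(1-v')$ and the former at no less than $\gamma(1-v)$. Each earlier critic favors the latter by at most $1$. In round $k\ge t_{i-1}$, its selection probability is therefore at most

$$\psi_k(v'-v),\qquad\text{where }\ \psi_k(x)=\min\big\{1,\ e^{\rho t_{i-1}-\rho\gamma(k-t_{i-1})x}\big\}.$$

Draw all $HN$ uniform numbers in advance. Consider the event that the trajectory lies in $W_i$ and fails to select the minimum at some step. A union bound over steps and pairs bounds its probability by $HN^2\,\mathbb E\psi_k(|U-U'|)$, where $U,U'$ are independent uniforms.

This bound decreases to zero as $k\to\infty$, and it does not depend on later phases. Choose $t_i>t_{i-1}$ so that it is at most $\varepsilon^2/16$. The vector of stepwise minima has law $\mu^H$, and $\mathbb E_{\mu^H}g^2=\varepsilon^2/16$. Adding the two contributions proves (20).

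**Step 2: the loss is small in every round.** In phase $i$, the error vanishes outside $W_i$. On $W_i$,

$$|e_k|=\gamma u_h+(1-\gamma)\,\mathbb E_{p_k}[g\mid s_h,a_h],$$

so Jensen's inequality gives $e_k^2\le2\gamma^2+2\,\mathbb E_{p_k}[g^2\mid s_h,a_h]$.

Membership in $W_i$ is determined by the first action. By (3), the new piece $W_i\setminus W_{i-1}$ has probability at most $N/n\le\varepsilon^2/8$. Use (20) for $i-1$, noting that $W_0$ is empty. For every $h$,

$$\mathbb E_{p_k}e_k(s_h,a_h)^2\le2\gamma^2+2\Big(\frac{\varepsilon^2}8+\frac{\varepsilon^2}8\Big)=\varepsilon^2.$$

**Step 3: the limiting gap.** The set $W_n$ contains every trajectory. For $K\ge t_n$, (20) gives $\mathbb E_{p_K}g\le\varepsilon/2$. Selecting the maximum at every step gives $\mathbb Eg=\Lambda_H(\varepsilon/4)$. Thus

$$J_N^\star-J(p_K)\ge(1-\gamma)\big(\Lambda_H(\varepsilon/4)-\varepsilon/2\big)\ge\Lambda_H(\varepsilon/4)-\varepsilon.\qquad\square$$

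**Proof of Corollary 2.** Theorems 1 and 3 give

$$\Lambda_H(\varepsilon/4)-\varepsilon\le G_\infty(\varepsilon)\le H^{3/2}(H+3)\Lambda_H(\varepsilon).$$

Part (a) follows from Proposition 1(b), which also shows that $\varepsilon=o(\Lambda_H(\varepsilon/4))$ for every $N\ge2$.

Part (b) follows from Proposition 1(c). When $c<\kappa_N$, choose $c'\in(c,\kappa_N)$ and note that $\varepsilon/4\ge e^{-c'H/2}$ for large $H$. When $c>\kappa_N$, exponential decay absorbs the polynomial factor. □

### B.6 Proof of Proposition 2

The first action is *rare* with proposal probability $\theta=\varepsilon^{2/N}$, and *common* otherwise. A common action leads to reward $1/2$. After a rare action, the second proposal offers reward $1$ with probability $1/3$ and reward $0$ otherwise.

The critic $Q_0$ scores the rare action at $1/3$ and the common action at $1/2$. For $k\ge1$, the rare action is therefore selected with probability at most

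$$\theta^N+Ne^{-\rho/6}\le2\varepsilon^2.$$

The critic is exact in round $0$. In later rounds it errs only at the rare action, and by at most $2/3$. Hence $\mathcal E_k\le\varepsilon^2$, and $J(p_K)\le1/2+\varepsilon^2$ for $K\ge1$.

Now consider the selector that takes the rare action whenever it is offered and then takes the best second candidate. After a rare action it earns $1-(2/3)^N\ge5/9$. So $J_N^\star\ge1/2+\theta/18$. □

### B.7 Scope and Implementation

**Worst-case critics.** The lower bounds limit what can be deduced from the regression loss. They do not assert that gradient-trained networks produce these errors.

**Instances.** The constructions belong to the general decision process analyzed by Anonymous (2026). The one-step construction can be realized with a Gaussian proposal by dividing the line into intervals. We do not claim that the multistep construction arises from a DDIM sampler.

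**Changing the training distribution.** Suppose (2) is instead measured on state-action pairs from the base sampler, still with target $Q_k$. Such data can be collected by following $p_0$ through step $h$ and $p_k$ afterward. Every selector has trajectory density at most $N^H$ relative to $p_0$, so Cauchy–Schwarz gives (12) with $\xi=\sqrt{HN^H}\,\varepsilon$. The rest of Appendix B.3 is unchanged. The error term is then linear in $\varepsilon$ and independent of $K$, even without clipping. Both the exponent $2/N$ and the growth in $K$ thus come from training only on selected candidates.
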